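\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Occam's Razor to All Orders: The Low-Temperature Expansion for
Arbitrary Analytic Model Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low-temperature expansion of the Bayesian evidence is established,
to all orders, for every compact real analytic model family. The true
distribution is subject only to a second moment condition. The Fisher
Information may degenerate, the best approximations to the truth may
form a continuum or lie on the boundary, and the variance of the log
likelihood ratio need not be controlled by its mean. The series
proceeds in fractional powers of the sample size $N$ and in $\ln N$,
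with coefficients that are continuous functionals of the empirical
process. We bound the remainders of all orders simultaneously and show
that, with probability as close to one as desired, a suitable
truncation has error at most $\exp(-N^\gamma)$ for some $\gamma>0$.
Finally, under a comparison condition on the Fisher Information, we
show that Jeffreys' prior charges at least $(1/4)\ln N$ for every
parameter. The constant $1/4$ is sharp.
\end{abstract}

\section{Introduction}

Many of the models used to describe learning, from mixtures to layered
networks, have more parameters than the data can identify, and few of
them contain the distribution that produces the data. Bayesian
inference compares such models through their evidence, a partition
function in which the number $N$ of observations is an inverse
temperature and the sample $E$ is frozen disorder. Balasubramanian
developed this analogy into an expansion of
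$\chi_E=-\ln(\mbox{evidence})$ to all orders in $1/N$, and identified
the terms that enforce Occam's Razor (\cite{bala}). His series is built
on a nondegenerate saddlepoint, with a sketch of how boundaries and
flat directions might be treated. Nondegenerate expansions have
rigorous error estimates, even in growing dimension
(\cite{ktk,katsevich}).

Our problem is to find the series when nondegeneracy fails. For a
fixed analytic energy function this is classical (\cite{agv,lin}; see
\cite{ievlev} for recent work without analyticity). In inference,
however, the energy carries a random perturbation of size $N^{-1/2}$.
The principal result for that problem is Watanabe's formula, which
replaces the usual penalty by
$\lambda\ln N-(m-1)\ln\ln N$ plus a term that converges in law
(\cite{wat09,wat18}; see \cite{bpp,kariya} for refinements in special
settings). It assumes {\it relatively finite variance}: the second
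moment of the log likelihood ratio against a best approximation is at
most a constant times its mean. Under this assumption one resolution of
singularities serves for every sample, and the classical method can be
continued to higher orders. Without it, the disorder overwhelms the
mean energy and creates its own ground states. Watanabe analyzed a
one-parameter example of this kind and left the general case open
(\cite{wat10}). Nagayasu and Watanabe treated, up to $O(1)$, finitely
many best approximations each satisfying the variance condition
(\cite{nw}).

Our main result (Theorem~\ref{th:main}) removes both nondegeneracy and
the variance condition, and gives the whole series:
\begin{equation}
\chi_E\sim\sum_{j\ge0}A_jN^{1-j/q}+\Lambda\ln N
-\ln\sum_{j\ge0}N^{-j/q}Q_j(\ln N).
\label{eq:intro}
\end{equation}
Here $q$ is an integer, $\Lambda$ is rational and the $Q_j$ are
polynomials. The coefficients are fixed functionals of the empirical
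process and converge jointly in law. The first series converges. The
second may diverge, but its remainders grow no faster than a power of a
factorial, so it determines $\chi_E$ with an error smaller than every
power of $1/N$.

The main step is a change of variables on the infinite dimensional
space of disorder fields. Finitely many of the new variables move the
ground state, and the others only change excitation energies by a
bounded factor, uniformly in the temperature. It draws on the theory
of generic minimizers in finite dimensional tame optimization
(\cite{bdl,dil,ll}). We then resolve singularities in the parameters
and the temperature together. Extracting a series from a resolution by
a Mellin transform is a standard technique (\cite{atiyah,agv,melrose}).

Finally, we ask how weak Occam's Razor can become. When the truth
belongs to a $d$ dimensional family, the coefficient of $\ln N$ under
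Jeffreys' prior is at least $d/2$ (\cite{wat09}). We show that for a
truth outside the family the sharp bound is $d/4$, provided the Fisher
Information is dominated by the true covariance of the score
(Theorem~\ref{th:quarter}).

\section{Statistical Inference and Disordered Systems}

Let $E=\{e_1,\ldots,e_N\}$ be drawn independently from a distribution
$t$. Consider densities $p(e|\theta)$ indexed by
$\theta\in M\subset\R^d$, with a prior density $w$, and put
$\ell(e,\theta)=-\ln p(e|\theta)$. Families of equal prior probability
are ranked by
\begin{equation}
\chi_E=-\ln\int_M\exp\Big[-\sum_{i=1}^N\ell(e_i,\theta)\Big]
w(\theta)\,d\theta .
\end{equation}

\subsection{Analytic Families and Their Measures}

We make three assumptions throughout. In them $O\subset\R^d$ is a
connected open set.
\begin{enumerate}
\item[(A1)] $M=\{\theta\in O:\beta_1(\theta)\ge0,\ldots,
\beta_l(\theta)\ge0\}$, where the $\beta_i$ are analytic on $O$ and not
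identically zero. The set $M$ is compact, nonempty, and equal to the
closure of its interior.
\item[(A2)] The probability density $w$ is proportional to $|W|^{1/2}$,
where $W$ is analytic on $O$ and not identically zero.
\item[(A3)] For $t$-almost every $e$, the function $\ell(e,\cdot)$
extends holomorphically to a fixed connected open set
$O_{\mathbb C}\subset\mathbb C^d$ containing $O$, and
$E_t\int_{O_{\mathbb C}}|\ell(e,\cdot)|^2<\infty$.
\end{enumerate}
Assumption (A2) admits every analytic prior density. It also admits
Jeffreys' prior, $W=\det J$, whenever the Fisher Information $J$ is
analytic and not everywhere singular. Nothing is assumed about the set
on which the relative entropy $D(t\|\theta)$ is smallest.

\subsection{The Disorder Field}

The square integrable holomorphic functions on $O_{\mathbb C}$ that are
real on $O$ form a separable real Hilbert space. By (A3),
$\ell(e,\cdot)$ is a random element of this space with a mean $L$ and a
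trace class covariance $\Sigma$. When $t$ has finite differential
entropy, $L(\theta)$ is $D(t\|\theta)$ plus that entropy. Let $\cH$ be
the closure of the range of $\Sigma$, and let $\phi_1,\phi_2,\ldots$ be
an orthonormal basis of $\cH$ consisting of eigenvectors of $\Sigma$.
The {\it disorder field}
\begin{equation}
\xi_N=N^{-1/2}\sum_{i=1}^N\big(\ell(e_i,\cdot)-L\big)
\end{equation}
lies in $\cH$ almost surely. By the central limit theorem in Hilbert
space it converges in law to a Gaussian field $G$, whose coordinates
$\ip{G}{\phi_j}$ are independent and have positive variances.

For any $\xi\in\cH$ and real $N\ge1$, define the ground state energy
and the Occam factor by
\begin{align}
m_N(\xi)&=\min_M\,(L+N^{-1/2}\xi),\\
\Omega_N(\xi)&=\int_M\exp\Big[-N\big(L+N^{-1/2}\xi-m_N(\xi)\big)\Big]
w\,d\theta .
\end{align}
Then $Nm_N(\xi_N)$ is minus the maximum log likelihood, and we have the
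exact identity
\begin{equation}
\chi_E=Nm_N(\xi_N)-\ln\Omega_N(\xi_N).
\label{eq:exact}
\end{equation}
Evaluation at $\theta\in O$ is a bounded functional, so
$\xi(\theta)=\ip{\xi}{v(\theta)}$ for a vector $v(\theta)\in\cH$.
Cauchy's estimates show that $v:O\to\cH$ is analytic. We write
$v'(\theta):\R^d\to\cH$ for its derivative.

\section{Low-Temperature Expansion Without a Saddlepoint}
\label{sec:asymp}

Since $\xi_N$ changes with $N$, an expansion for each fixed $\xi$ cannot
be substituted into Equation~\ref{eq:exact}. We need uniformity. Call
$\xi_0\in\cH$ {\it stable} if it has an open neighbourhood $U_0$ such
that, for all $\xi\in U_0$, $N\ge N_0$ and $n\ge1$,
\begin{equation}
m_N(\xi)=\sum_{j\ge0}A_j(\xi)N^{-j/q},\qquad |A_j(\xi)|\le C^{j+1},
\label{eq:ground}
\end{equation}
\begin{equation}
\Big|N^\Lambda\Omega_N(\xi)-\sum_{j<n}N^{-j/q}Q_j(\xi,\ln N)\Big|
\le(Cn)^{Cn}N^{-n/q}(\ln N)^d .
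\label{eq:occam}
\end{equation}
Here the constants $C\ge1$ and $N_0$, the integer $q\ge1$ and the
rational $\Lambda\ge0$ depend only on $U_0$. The $A_j$ are continuous,
and the $Q_j$ are polynomials of degree at most $d$ in $\ln N$ with
coefficients continuous in $\xi$. We also require $Q_0$ to have a fixed
degree $\kappa$, coefficients bounded by $C$, and leading coefficient
at least $1/C$.

We will prove that almost every field is stable. The facts (F1)--(F5)
used in the derivation are stated in Appendix~\ref{sec:facts}. The
letters $C$ and $c$ denote positive constants that may change from line
to line.

\subsection{Following the Ground State}
\label{sec:follow}

Apply Lemma~\ref{lem:modes} of the appendix to the analytic map
\[
V(\theta,\theta',k_0,k)=k_0\big(v(\theta)-v(\theta')\big)+v'(\theta')k
\]
on the compact set where $\theta,\theta'\in M$ and $k_0^2+|k|^2=1$. We
obtain a space $F$ spanned by finitely many of the $\phi_j$ whose
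orthogonal projection $P$ satisfies
\begin{equation}
\|V\|\le2\|PV\|.
\label{eq:norming}
\end{equation}
By homogeneity this holds for all $\theta,\theta'\in M$, $k_0\in\R$ and
$k\in\R^d$. Fix any $\zeta\in F^\perp$. Our goal is to show that
$\zeta+x_0$ is stable for Lebesgue almost every $x_0\in F$.

For $x\in F$ and $0<\epsilon<1$ consider the energy
$H_x=L+\epsilon(\zeta+x)$, where $\epsilon$ stands for $N^{-1/2}$. It
is a subanalytic function on $M\times F\times(0,1)$. Let
$m(x,\epsilon)$ be its minimum over $M$, and use (F2) to choose a
subanalytic minimizer $\hat\theta(x,\epsilon)$. Put
\[
y=Pv(\hat\theta),\qquad Y=\partial y/\partial x,
\]
with $Y=0$ where the derivative does not exist. The Moore--Penrose
inverse $Y^+$ and the rank of $Y$ are subanalytic too. By (F3) and
(F4), almost every point of $F$ is the centre of an open ball $B$, of
radius $2r$ say, with the following property. After a substitution
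$\epsilon=s^\nu$, the maps $\hat\theta$ and $s^pY^+$, for some integer
$p$, extend analytically to $B\times(-s_1,s_1)$, and the rank of $Y$ is
constant on $B\times(0,s_1)$. Shrinking $B$ and $s_1$, we may assume
that the extension of $\hat\theta$ takes values in $O$. Let $B'$ be the
concentric ball of radius $r$. Countably many such balls $B'$ cover
almost all of $F$, so it suffices to treat almost every $x_0\in B'$.

Fix $s\in(0,s_1)$ and $x\in B$. If $\theta$ is any minimizer of $H_x$,
then $x'\mapsto H_{x'}(\theta)-m(x',\epsilon)$ is smooth, nonnegative
and zero at $x$. Hence $\epsilon Pv(\theta)=\nabla_xm$. It follows that
every minimizer has $Pv(\theta)=y(x)$, and that
$Y=\epsilon^{-1}\nabla_x^2m$ is symmetric.

Consider the level set $\Gamma=\{x'\in B:y(x')=y(x)\}$. If
$x'\in\Gamma$, then $H_{x'}-H_x=\epsilon\ip{x'-x}{Pv}$ takes the same
value at $\hat\theta(x)$ and $\hat\theta(x')$, so $\hat\theta(x)$ also
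minimizes $H_{x'}$. The converse holds by the preceding paragraph. Thus
$\Gamma$ is the set of $x'\in B$ for which $\hat\theta(x)$ minimizes
$H_{x'}$, and this set is convex. By the constant rank theorem $\Gamma$
is also a submanifold with tangent space $\ker Y(x)$ at $x$. Convexity
puts it inside $x+\ker Y(x)$, and equality of dimensions makes it open
there. As it is closed in $B$, we conclude that
$\Gamma=B\cap(x+\ker Y(x))$.

Define the excitation energy and the displacement by
\[
\Delta(\theta,x,s)=H_x(\theta)-H_x(\hat\theta),\qquad
\delta v=v(\theta)-v(\hat\theta).
\]
For $x\in B'$ and $\theta\in M$ we have just shown that
$\Delta+\epsilon\ip{k}{\delta v}\ge0$ whenever $k\in\ker Y$ and
$\|k\|\le r$. Let $\Pi=YY^+P$ be the orthogonal projection onto the
range of $Y$. Since $Y$ is symmetric, $P-\Pi$ projects onto $\ker Y$,
and optimizing over $k$ gives
\begin{equation}
\Delta\ge r\epsilon\,\|(P-\Pi)\delta v\|.
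\label{eq:margin}
\end{equation}

We can now restore the remaining modes of the disorder. Define
\[
S(x,s)=v'(\hat\theta)\,\frac{\partial\hat\theta}{\partial x}\,Y^+P,
\qquad R(\theta,x,s)=\epsilon\,(1-S)\,\delta v .
\]
We have $PS=\Pi$, so Equation~\ref{eq:norming} gives $\|S\|\le2$ for
$s>0$. Since $s^pS$ is analytic, (F4) shows that $S$ is analytic across
$s=0$. Therefore $\Delta$ and $R$ are analytic on
$O\times B\times(-s_1,s_1)$. The vector $(1-S)\delta v$ is of the form
$V$, and its projection on $F$ is $(P-\Pi)\delta v$.
Equations~\ref{eq:norming} and~\ref{eq:margin} yield
\begin{equation}
\|R\|\le(2/r)\,\Delta\qquad\mbox{on }M\times B'\times(0,s_1).
\label{eq:dominate}
\end{equation}
Take $\eta\in F^\perp$ with $\|\eta\|\le r/4$ and put
$\xi=\zeta+x+\eta-S^*\eta$. Then, for $\theta\in M$,
\begin{equation}
(L+\epsilon\xi)(\theta)-(L+\epsilon\xi)(\hat\theta)
=\Delta+\ip{\eta}{R}\in[\Delta/2,\,3\Delta/2].
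\label{eq:normal}
\end{equation}
In particular $\hat\theta(x,s)$ is still a ground state.

Every field near $\xi_0=\zeta+x_0$, with $x_0\in B'$, has this form.
Indeed $S^*$ takes values in $F$, so we must take
$\eta=\eta(\xi)=(1-P)\xi-\zeta$ and solve
$x-S(x,s)^*\eta=P\xi$. At $\eta=0$ the derivative of the left side with
respect to $x$ is the identity. The analytic implicit function theorem
gives a solution $x=X(\xi,s)$, holomorphic and bounded on a complex
neighbourhood of $(\xi_0,0)$, with $X(\xi_0,s)=x_0$. Thus, with
$N=s^{-2\nu}$,
\[
m_N(\xi)=(L+s^\nu\xi)\big(\hat\theta(X(\xi,s),s)\big)
\]
is analytic in $(\xi,s)$ near $(\xi_0,0)$. Cauchy's estimates prove
Equation~\ref{eq:ground} for any multiple $q$ of $2\nu$. Moreover
\begin{equation}
\Omega_N(\xi)=\Phi\big(X(\xi,s),\eta(\xi),s\big),\qquad
\Phi(x,\eta,s)=\int_Me^{-(\Delta+\ip{\eta}{R})/s^{2\nu}}w\,d\theta .
\label{eq:phi}
\end{equation}

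\subsection{Resolving Parameters and Temperature Together}
\label{sec:resolve}

If $\Delta$ vanishes identically, then $\Omega_N=1$ by
Equation~\ref{eq:normal}, and $\xi_0$ is stable. Otherwise apply the
resolution theorem (F1), near $M\times\overline{B'}\times\{0\}$, to
\[
\Psi(\theta,x,s)=s\,\Delta\,(\Delta-s^{2\nu})\,W\beta_1\cdots\beta_l .
\]
The third factor is not identically zero because $\Delta$ vanishes at
$\hat\theta$. Let $\sigma$ be the resolving map. It does not depend on
$\eta$.

Take a countable atlas of charts as in (F1). By Sard's theorem, almost
every $x_0\in B'$ is a regular value of the restriction of
$x\circ\sigma$ to every coordinate subspace of every chart. Fix such an
$x_0$. At any point above $x_0$, the chart coordinates that vanish
there and the components of $x\circ\sigma$ have independent
differentials. We may therefore choose new local coordinates $(u,x)$,
centred at $(0,x_0)$ with $u\in\R^{d+1}$, in which $\sigma$ preserves
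$x$. The Jacobian and all the factors of $\Psi\circ\sigma$ are then
monomials in $u$ alone, times units. (A unit is an analytic function
without zeros.)

We need these coordinates only at points of the compact set
$K=\sigma^{-1}(M\times\{x_0\}\times\{0\})$. There $s$ vanishes, so its
exponent $a$ is nonzero. Absorbing a root of its unit into one of the
$u_i$ with $a_i>0$ gives $s=\pm u^a$. We keep the open orthants in $u$
on which $s$ and all the $\beta_i$ are positive, and reflect each to
the positive orthant. On such an orthant
\begin{equation}
s=u^a,\qquad w\,d\theta\,ds=u^h\psi(u,x)\,du,\qquad
\Delta+\ip{\eta}{R}=u^b\omega(u,x,\eta),
\label{eq:chart}
\end{equation}
where $\psi$ is a positive unit, $u^b$ is the monomial of $\Delta$, and
the $a_i$, $b_i$ and $2h_i$ are nonnegative integers. By
Equation~\ref{eq:dominate} and (F4), $R/u^b$ is analytic. So $\omega$
is analytic in $(u,x)$ and affine in $\eta$. By
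Equation~\ref{eq:normal} it lies between positive constants on the
closed orthant. Since $\Delta-s^{2\nu}$ was also made monomial, (F1)
gives the alternative
\begin{equation}
b_i\ge2\nu a_i\mbox{ for all }i,\qquad\mbox{or}\qquad
b_i\le2\nu a_i\mbox{ for all }i.
\label{eq:order}
\end{equation}
We shrink each chart to a box, with $|u_i|<1$, such that these
statements hold on a slightly larger box.

Cover $K$ by finitely many of the boxes. By (F5) there is a subordinate
nonnegative Gevrey partition of unity on a neighbourhood of $K$. Since
$\sigma$ is proper, this neighbourhood contains
$\sigma^{-1}(M\times\overline{B_0}\times[0,s_0])$ for some $s_0>0$ and
some small ball $B_0$ about $x_0$. We take $\overline{B_0}$ inside the
$x$-range of every box. Let $\alpha$ label the retained orthants and
let $\rho_\alpha$ be the corresponding partition function. We suppress
the label on $a$, $b$, $h$, $\psi$ and $\omega$, and set
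\[
f_\alpha(u,x,\eta)=\rho_\alpha\,\psi\,\exp[-u^{b-2\nu a}\omega].
\]
In the first case of Equation~\ref{eq:order} the exponential is
analytic. In the second it is the function $e^{-1/\tau}$, extended by
zero at $\tau=0$, composed with the analytic function
$\tau=u^{2\nu a-b}/\omega$. In both cases (F5) shows that $f_\alpha$ is
Gevrey in $(u,x)$ on the {\it closed} orthant, uniformly in $\eta$.

Let $f$ be continuous with compact support in $[0,1)^{d+1}$, and let
$T_\alpha f$ be the density of the image of the measure $u^hf\,du$
under $u\mapsto u^a$. If $a_1>0$, say, then
\[
T_\alpha f(s)=\frac1{a_1s}\int u_1u^hf(u)\,du_2\cdots du_{d+1},
\]
with $u_1$ determined by $u^a=s$. This is continuous for $s>0$ and
involves only the values of $f$ on $\{u^a=s\}$. For fixed $x\in B_0$,
the map $\sigma$ is a valid change of variables on $M\times(0,s_0)$
outside the images of the coordinate hyperplanes, which are null sets.
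Integrating against test functions of $s$ gives
\begin{equation}
\Phi(x,\eta,s)=\sum_\alpha T_\alpha[f_\alpha(\cdot,x,\eta)](s)
\label{eq:push}
\end{equation}
for almost every $s\in(0,s_0)$. Both sides are continuous, so this
holds for every such $s$.

Choose a small neighbourhood $U_0$ of $\xi_0$ and a small $s_2<s_0$ so
that $X(\xi,s)\in B_0$ and $\|\eta(\xi)\|\le r/4$ for $\xi\in U_0$ and
$|s|\le s_2$. Choose a Gevrey cutoff $0\le\rho(s)\le1$, supported in
$(-s_2,s_2)$ and equal to one near zero, and put
\[
f_{\alpha,\xi}(u)=\rho(u^a)\,f_\alpha\big(u,X(\xi,u^a),\eta(\xi)\big).
\]
These functions depend continuously on $\xi$ in every $C^n$ norm.
Equations~\ref{eq:phi} and~\ref{eq:push}, together with (F5), give
\begin{equation}
\rho(s)\,\Omega_N(\xi)=\sum_\alpha T_\alpha f_{\alpha,\xi}(s),\qquad
\sup_{\xi\in U_0}\|f_{\alpha,\xi}\|_{C^n}\le(Cn)^{Cn}.
\label{eq:amplitude}
\end{equation}
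The disorder now enters only through smooth amplitudes.

\subsection{Extracting the Series}

Consider the Mellin transform in the temperature variable,
\begin{equation}
\cZ_\xi(z)=\int_0^\infty\rho(s)\,\Omega_{s^{-2\nu}}(\xi)\,s^z\,ds
=\sum_\alpha\int u^{az+h}f_{\alpha,\xi}(u)\,du .
\label{eq:mellin}
\end{equation}
For ${\rm Re}\,z>0$, integrating by parts $n$ times in each variable
turns the term with label $\alpha$ into
\[
\pm\prod_{i=1}^{d+1}\prod_{k=1}^n\frac1{a_iz+h_i+k}
\int u^{az+h}(u_1\cdots u_{d+1})^n\,
\partial_1^n\cdots\partial_{d+1}^nf_{\alpha,\xi}\,du .
\]
Let $q_0$ be a common multiple of the nonzero integers $2a_i$ in all
the charts. The formula continues $\cZ_\xi$ to a meromorphic function
on $\mathbb C$, with poles of order at most $d+1$ lying in
$q_0^{-1}\Z$. Its Laurent coefficients are continuous in $\xi$. Suppose
$z$ is at distance at least $1/(2q_0)$ from this lattice. Then every
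denominator has modulus at least $1/(2q_0)$, and those with $a_i>0$
also have modulus at least $|{\rm Im}\,z|$. Using
Equation~\ref{eq:amplitude}, with a fixed multiple of $n$ integrations
by parts, we find for such $z$ that
\begin{equation}
|\cZ_\xi(z)|\le\frac{(Cn)^{Cn}}{1+|{\rm Im}\,z|^2},\qquad
-n\le{\rm Re}\,z\le1 .
\label{eq:strip}
\end{equation}

We must locate the first pole and show that it does not disappear for
any $\xi\in U_0$. Let
\[
I_\alpha=\{i:a_i>0,\ b_i\ge2\nu a_i\}.
\]
Suppose all these sets were empty. Then Equation~\ref{eq:order} would
give $\Delta\ge cs^{2\nu}$ almost everywhere on
$M\times\{x_0\}\times(0,s_0)$, and hence everywhere by continuity and
(A1). This is false at $\hat\theta$. We can therefore define
\begin{equation}
z_*=-\min_\alpha\min_{i\in I_\alpha}\frac{h_i+1}{a_i}.
\end{equation}
Let $\kappa+1$ be the largest number of indices in a single $I_\alpha$
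at which this minimum is attained. We claim that, uniformly for
$\xi\in U_0$ and real $z\in(z_*,z_*+1]$, the integral in
Equation~\ref{eq:mellin} lies between constant multiples of
\begin{equation}
\sum_\alpha\prod_{i\in I_\alpha}(a_iz+h_i+1)^{-1}.
\label{eq:compare}
\end{equation}

For the upper bound, in the first case of Equation~\ref{eq:order} we
bound the amplitude by a constant. In the second we bound it by
$C_ku^{k(2\nu a-b)}$ with $k$ large. Either way the integrals over the
variables outside $I_\alpha$ are bounded. For the lower bound, fix
$\alpha$ and replace $\rho_\alpha$ by a cutoff, between zero and one and
supported in the same box, that equals one near $\{0\}\times
\overline{B_0}$. The resulting single term in Equation~\ref{eq:push} is
at most $\Phi$, because the integrand is nonnegative. Restrict its
Mellin integral to $0<u_i<\delta$ for $i\in I_\alpha$ and
$\delta/2<u_i<\delta$ for the other $i$, with $\delta$ small. On this
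region $u^{b-2\nu a}$ is bounded, so the amplitude is bounded below.
This proves the claim.

Consequently $\cZ_\xi$ is holomorphic for ${\rm Re}\,z>z_*$. By
Equation~\ref{eq:compare} it has a pole of order exactly $\kappa+1$ at
$z_*$, with leading Laurent coefficient between two positive constants.
Now use the inversion formula
\[
\rho(s)\,\Omega_N(\xi)=\frac1{2\pi i}\int_{{\rm Re}\,z=1/(2q_0)}
\cZ_\xi(z)\,s^{-z-1}\,dz
\]
and move the contour to ${\rm Re}\,z=z_*-(n+1/2)/q_0$, as
Equation~\ref{eq:strip} permits. Put
\begin{equation}
q=2\nu q_0,\qquad \Lambda=-\frac{z_*+1}{2\nu}.
\end{equation}
The residue at $z_*-j/q_0$ has the form
$N^{-\Lambda-j/q}Q_j(\xi,\ln N)$, which defines $Q_j$. The remaining
integral is at most $(Cn)^{Cn}N^{-\Lambda-(n+1/2)/q}$. The coefficients
of $Q_n$ are at most $(Cn)^{Cn}$, and those of $Q_0$ at most $C$, by
Equation~\ref{eq:strip} on circles of radius $1/(2q_0)$ about the
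poles. Absorbing the residue with $j=n$ into the error proves
Equation~\ref{eq:occam}. The nature of the pole at $z_*$ gives the
required degree and leading coefficient of $Q_0$, and $\Omega_N\le1$
then forces $\Lambda\ge0$. Thus $\zeta+x_0$ is stable, and we arrive at
the main result.

\begin{theorem}
\label{th:main}
Assume (A1)--(A3).

(a) The stable fields form an open dense set $U\subset\cH$ with
$\Pr(G\in U)=1$. On $U$, the numbers $\Lambda$ and $\kappa$ are locally
constant, and the coefficient of each monomial $N^{-\lambda}(\ln N)^k$
in Equations~\ref{eq:ground} and~\ref{eq:occam} is a well defined
continuous function. We have $\Pr(\xi_N\in U)\to1$, and the values of
these quantities at $\xi_N$ converge jointly in law to their values at
$G$.

(b) For every $\delta>0$ there are $q$, $C$, $N_0$ and $\gamma>0$ such
that for each $N\ge N_0$ the following holds with probability at least
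$1-\delta$. Equations~\ref{eq:ground} and~\ref{eq:occam} are valid at
$\xi=\xi_N$ for all $n\ge1$ simultaneously, and for
$n=\lfloor N^\gamma\rfloor$,
\begin{equation}
\chi_E=\sum_{j<n}A_j(\xi_N)N^{1-j/q}+\Lambda(\xi_N)\ln N
-\ln\sum_{j<n}N^{-j/q}Q_j(\xi_N,\ln N)+\mathcal E_N
\label{eq:final}
\end{equation}
with $|\mathcal E_N|\le\exp(-N^\gamma)$.
\end{theorem}

To finish the proof, note that $U$ is open by definition. We have shown
that its complement meets every slice $\zeta+F$ in a Lebesgue null set,
so $U$ is dense. The vector $PG$ has a density on $F$ and is
independent of $(1-P)G$, so Fubini's theorem gives $\Pr(G\in U)=1$.
Expansions in the monomials $N^{-\lambda}(\ln N)^k$ are unique, so
those obtained on overlapping neighbourhoods agree. The rest of (a)
follows from the portmanteau and continuous mapping theorems.

For (b), countably many neighbourhoods $U_0$ cover $U$. Finitely many
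of them therefore have a union that contains $G$ with probability
greater than $1-\delta/2$. This union is open, so for large $N$ it
contains $\xi_N$ with probability at least $1-\delta$.
Equations~\ref{eq:ground} and~\ref{eq:occam} persist when $q$ is
replaced by a multiple and zero terms are inserted, so we may take
common values of $q$, $C$ and $N_0$. With $\gamma=1/(2Cq)$ and
$n=\lfloor N^\gamma\rfloor$ we have
$(Cn)^CN^{-1/q}\le C^CN^{-1/(2q)}$. Hence the error in
Equation~\ref{eq:occam}, and $N$ times the tail of
Equation~\ref{eq:ground}, are both $o(\exp(-N^\gamma))$. The case $n=1$
of Equation~\ref{eq:occam} gives $N^\Lambda\Omega_N\ge c$ for large
$N$. We may therefore take logarithms in Equation~\ref{eq:exact}, which
completes the proof.

\subsection{Meaning of the Series}
\label{sec:meaning}

Expanding the logarithm in Equation~\ref{eq:final} gives
\begin{align}
\chi_E\sim{}&Nm_N+\Lambda\ln N-\ln Q_0\nonumber\\
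&-N^{-1/q}\frac{Q_1}{Q_0}
-N^{-2/q}\Big(\frac{Q_2}{Q_0}-\frac{Q_1^2}{2Q_0^2}\Big)-\cdots
\label{eq:log}
\end{align}
The first three terms play the roles of accuracy, dimension and
robustness in~\cite{bala}, and the second line replaces the corrections
in powers of $1/N$. If $L$ has a unique nondegenerate interior minimum
$\theta^*$ with $w(\theta^*)>0$, Laplace's method gives $\Lambda=d/2$
and $Q_0=(2\pi)^{d/2}w(\theta^*)/\sqrt{\det\nabla^2L(\theta^*)}$. By
uniqueness, Equation~\ref{eq:log} is then the series of~\cite{bala},
with its coefficients expanded in $N^{-1/2}\xi_N$.

The derivation also applies to posterior averages. Inserting an
analytic function of $\theta$ into $\Omega_N$ multiplies each
$f_\alpha$ by an analytic factor and creates no pole to the right of
$z_*$. On the neighbourhoods constructed above, every such posterior
average is therefore a ratio of two series obeying the error bound of
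Equation~\ref{eq:occam}. A smooth observable, or a smooth positive
factor in the prior, is handled in the same way, with $(Cn)^{Cn}$
replaced by an unspecified constant $C_n$.

For examples we use Gaussians of unit covariance and mean
$\mu(\theta)$, with $t$ the standard Gaussian. The vector
$g=N^{-1/2}\sum_ie_i$ is then standard Gaussian, and
\begin{equation}
\sum_i\ell(e_i,\theta)=-\ln t(E)+\frac N2|\mu(\theta)|^2
-\sqrt N\,g\cdot\mu(\theta),
\label{eq:gauss}
\end{equation}
where $t(E)=\prod_it(e_i)$. Take the curve
$\mu=(\tau,\sqrt{1-\tau^2+\tau^4})$ of~\cite{wat10}, but parametrize it
redundantly by $\tau=\theta_1\theta_2$, with the uniform prior on
$[0,1]^2$. No sample has a nondegenerate saddlepoint, and the variance
condition fails. The prior density of $\tau$ is $-\ln\tau$. Relative to
its value at $\tau=0$, the energy in Equation~\ref{eq:gauss} is
\[
N\tau^4/2-\sqrt N\big(g_1\tau-g_2\tau^2/2+O(\tau^4)\big).
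\]
If $g_1>0$, put $\tau_0=(g_1/2)^{1/3}$ and rescale $\tau$ by
$N^{-1/6}$. The minimum of this energy is
$-\frac32\tau_0^4N^{1/3}+\frac12g_2\tau_0^2N^{1/6}-\frac1{12}g_2^2
+O(N^{-1/6})$, and
\[
\Lambda=\frac13,\qquad
Q_0=\frac{\sqrt{\pi/3}}{\tau_0}\Big(\frac16\ln N-\ln\tau_0\Big).
\]
If $g_1<0$, the minimum is at $\tau=0$ for large $N$, and
\[
\Lambda=\frac12,\qquad
Q_0=\frac1{|g_1|}\Big(\frac12\ln N+\ln|g_1|+\gamma_{\rm Euler}\Big).
\]
The sample thus selects one of two phases, each with its own series.
Since $\Lambda$ is locally constant on $U$ and $\cH$ is connected, the
exceptional set in Theorem~\ref{th:main} cannot be removed.

\subsection{Limits on the Accuracy of the Series}

The form of the error in Equation~\ref{eq:final} is also natural. For
odd $k$ take
\[
\mu(\theta)=\sqrt{1+2\theta^{2k+2}}\,\big(\cos\theta^k,\sin\theta^k\big).
\]
Let $\Omega_N$ and $\Omega_N^+$ be the Occam factors for the uniform
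priors on $[-1/2,1/2]$ and $[0,1/2]$. Relative to $\theta=0$ the energy
is $N\theta^{2k+2}-\sqrt N(g_2\theta^k+O(\theta^{2k}))$. Fix $g$ with
$g_2>0$ and let $N$ be large. The minimum is attained at a positive
$\theta$ and lies between $-CN^{1/(k+2)}$ and $-cN^{1/(k+2)}$. For
$\theta<0$ the energy is nonnegative, and it is bounded on
$[-N^{-1/2},0]$. Hence
\[
\exp\big(-CN^{1/(k+2)}\big)\le\Omega_N-\tfrac12\Omega_N^+
\le\exp\big(-cN^{1/(k+2)}\big).
\]
So $\Omega_N$ and $\Omega_N^+/2$ have the same series, but no number
computed from that series approximates both to within
$\exp(-N^\gamma)$ when $\gamma>1/(k+2)$. This happens for half of all
values of $g$, and $k$ is arbitrarily large. There is therefore no
exponent $\gamma$ such that the series determines the Occam factor of
every family to that accuracy, even when $d=1$.

\section{The Razor and the Cost of a Parameter}

The razor of~\cite{bala} is $R_N=\int_Me^{-ND(t\|\theta)}w\,d\theta$.
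Apart from a factor common to all families, it is the evidence at
$\xi=0$. The zero field need not be stable, and then the razor can
differ greatly from the evidence of a typical sample.

For instance, let $\mu$ range over the unit sphere in $\R^{d+1}$, in
spherical coordinates. Jeffreys' prior is the uniform measure on the
sphere. Every direction is flat and $R_N=e^{-N/2}$, so the razor imposes
no penalty for dimension. By Equation~\ref{eq:gauss} the evidence is
$t(E)R_Ne^{\omega}\Omega_N$, where now $\omega=\sqrt N|g|$. In terms of
the modified Bessel function,
\begin{align}
\Omega_N&=\Gamma\Big(\frac{d+1}2\Big)\Big(\frac2\omega\Big)^{(d-1)/2}
e^{-\omega}I_{(d-1)/2}(\omega)\nonumber\\
&\sim\Gamma\Big(\frac{d+1}2\Big)\frac{2^{(d-1)/2}}{\sqrt{2\pi}}\,
\omega^{-d/2}\Big(1-\frac{d(d-2)}{8\omega}+\cdots\Big).
\end{align}
The disorder lifts the flat directions and produces $\Lambda=d/4$. We
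now show that this example is extremal.

Suppose that $w$ is Jeffreys' prior and that, as quadratic forms,
\begin{equation}
J(\theta)\le C\,{\rm Cov}_t\big(\nabla_\theta\ell(e,\theta)\big)
\qquad\mbox{for }\theta\in M.
\label{eq:fisher}
\end{equation}
Since $J$ is the covariance of the same score under
$p(\cdot|\theta)$, this holds whenever $p(e|\theta)\le Ct(e)$. In the
Gaussian examples it holds with $C=1$. Both sides are allowed to be
singular.

Take $\xi_0=\zeta+x_0$ with $x_0\in B'$, as in Section~\ref{sec:follow},
and write $y=y(x_0,s)$. The Hessian of $m$ in $x$ is $\epsilon Y$, and
$Y$ is analytic across $s=0$. For small $k\in F$, small $s>0$ and all
$\theta\in M$ we therefore have
\[
\epsilon\ip{k}{y}-C\epsilon\|k\|^2
\le m(x_0+k,\epsilon)-m(x_0,\epsilon)
\le\Delta(\theta,x_0,s)+\epsilon\ip{k}{Pv(\theta)} .
\]
Choosing $k$ to be a small fixed multiple of $y-Pv(\theta)$ gives
$\Delta\ge c\epsilon\|Pv(\theta)-y\|^2$, and so
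\begin{equation}
\Omega_N(\xi_0)\le\int_M\exp\big[-c\sqrt N\,\|Pv(\theta)-y\|^2\big]
w\,d\theta .
\label{eq:growth}
\end{equation}

The covariance in Equation~\ref{eq:fisher} is $v'^*\Sigma v'$, which by
Equation~\ref{eq:norming} is at most $4\|\Sigma\|(Pv')^*(Pv')$. The
Cauchy--Binet formula then gives $w\le C\sum_I|\det v_I'|$, where
$v_I:O\to\R^d$ runs over the choices of $d$ coordinates of $Pv$. By
(F2), the number of points of $M$ in a fibre of $v_I$ at which
$\det v_I'\ne0$ is bounded independently of the fibre. The area formula
now shows that the set $\{\theta\in M:\|Pv(\theta)-y\|\le\tau\}$ has
prior mass at most $C\tau^d$, for all $y$ and $\tau$. Inserting this in
Equation~\ref{eq:growth} gives $\Omega_N(\xi_0)\le CN^{-d/4}$. The
fields $\xi_0$ are dense, and $\Lambda$ and $\kappa$ are locally
constant on $U$. We have proved:

\begin{theorem}
\label{th:quarter}
Assume (A1)--(A3), with Jeffreys' prior, and
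Equation~\ref{eq:fisher}. Then $\Lambda\ge d/4$ throughout $U$, and
$\kappa=0$ wherever $\Lambda=d/4$. The bound is attained in every
dimension.
\end{theorem}

\section{Some Open Questions}

Theorem~\ref{th:main} describes typical samples. We have no rate for
the probability that $\xi_N$ falls close to the complement of $U$,
where phases meet. For this reason we do not claim that the series can
be averaged over samples term by term, or that it holds almost surely
for all large $N$. A complete expansion that remains uniform across
phase boundaries would describe the transitions in learning
anticipated in~\cite{bala}.

Our constants are not effective, and $q$ and $\gamma$ are allowed to
depend on $\delta$. The coefficients also depend on $t$ through $L$ and
$\xi_N$, so the series does not by itself give a criterion computable
from the data. It would be interesting to know how many of its terms
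can be estimated when $t$ is unknown.

\section{Conclusion}

The Bayesian evidence of a compact analytic family has a complete
low-temperature expansion, with no assumption on the saddlepoints and
only a second moment condition on the disorder. After the ground state
is followed as a function of the disorder, one resolution in the
parameters and the temperature serves for a whole neighbourhood of
fields. This gives every term of the series and a remainder smaller
than any power of $1/N$. When the Fisher Information is dominated by
the true covariance of the score, the same analysis shows that
Jeffreys' prior retains at least half of the usual penalty for
dimension.

\appendix
\section{Tools From Analytic Geometry}
\label{sec:facts}

The first three facts are quoted from the literature. ``Subanalytic''
always means globally subanalytic.

\medskip\noindent
{\bf (F1) Resolution} (\cite{hironaka}, \cite[Theorem~1.10]{bm97}). Let
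$\Psi$ be analytic and not identically zero on a connected open subset
of $\R^p$, and let $X$ be a relatively compact open subset of its
domain. There are a $p$ dimensional analytic manifold $\tilde X$ and a
proper analytic surjection $\sigma:\tilde X\to X$ that is an
isomorphism over $\{\Psi\ne0\}$. Around each point of $\tilde X$ there
are coordinates in which $\Psi\circ\sigma$ and the Jacobian determinant
of $\sigma$ are monomials times units. By unique factorization, each
analytic factor of $\Psi\circ\sigma$ locally has the same form. If two
germs and their difference are all monomials times units, then one of
the two germs divides the other (\cite[Lemma~4.7]{bm88}).

\medskip\noindent
{\bf (F2) Tameness} (\cite{vdm}). Semialgebraic functions are
subanalytic, and so are restrictions of analytic functions to compact
semianalytic subsets of their domains. The class is closed under first
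order definitions, such as taking minima and derivatives. A subanalytic
family of nonempty sets has a subanalytic selection. The number of
connected components of the members of such a family is uniformly
bounded.

\medskip\noindent
{\bf (F3) Puiseux's theorem with parameters} (\cite{pawlucki}; see also
\cite{valette}). Let $f:\R^k\times(0,1)\to\R$ be subanalytic. Almost
every point of $\R^k$ is the centre of a ball $B$ for which there are
integers $\nu\ge1$, $p\ge0$ and a number $s_1>0$ such that
$s^pf(x,s^\nu)$ extends analytically from $B\times(0,s_1)$ to
$B\times(-s_1,s_1)$. Finitely many functions can be treated together by
taking a common multiple of the integers $\nu$.

\medskip\noindent
{\bf (F4) Division.} Let $f$ be analytic near $0\in\R^p$, with values
in a Hilbert space. If $\|f(u)\|\le C|u^b|$ on the part of an open
orthant near zero, then $f/u^b$ is analytic near zero.

To see this, suppose $f=u_1^kf_1$ with $f_1$ analytic and $k<b_1$.
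Letting $u_1\to0$ inside the orthant shows that $f_1$ vanishes on an
open part of $\{u_1=0\}$. It therefore vanishes on this hyperplane near
zero, and is divisible by $u_1$. Repeat until $k=b_1$, and then treat
the other variables in turn.

\medskip\noindent
{\bf (F5) Gevrey bounds.} Call a family of smooth functions on a
compact set {\it Gevrey} if, for some $C$ and all $n\ge1$, their
derivatives of order at most $n$ are bounded by $(Cn)^{Cn}$. By
Cauchy's estimates, this holds for a family that is holomorphic and
uniformly bounded on a fixed complex neighbourhood. Products and
compositions of Gevrey families are Gevrey. Indeed the formulas of
Leibniz and Fa\`a di Bruno write an $n$th derivative as a sum of at
most $(Cn)^n$ products, each of total order at most $2n$.

The function $e^{-1/\tau}$, extended by zero for $\tau\le0$, is Gevrey.
Cauchy's estimate on the disc of radius $\tau/2$ bounds its $n$th
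derivative by $n!(2/\tau)^ne^{-2/(9\tau)}\le(Cn)^{2n}$. The usual bump
functions built from it are therefore Gevrey. Given such bumps
$0\le\varphi_j\le1$ in finitely many analytic charts, the functions
$\varphi_j\prod_{i<j}(1-\varphi_i)$ form a Gevrey partition of unity on
the set where some $\varphi_j$ equals one.

\medskip
The last tool says that finitely many modes control an analytic family
of vectors, even near its zeros. The factorization in its proof is the
device behind Watanabe's standard form of the likelihood
(\cite{wat09}).

\begin{lemma}
\label{lem:modes}
Let $V$ be an analytic map from a connected open subset of $\R^p$ into
$\cH$, and let $K$ be a compact subset of its domain. Let $P_n$ be the
orthogonal projection onto the span of the first $n$ basis vectors.
Then $\|V\|\le2\|P_nV\|$ on $K$ for some $n$.
\end{lemma}

We may assume that $V$ is not identically zero and apply (F1) to
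$\|V\|^2$ near $K$. This function is nonnegative, so in each chart
$\|V\circ\sigma\|^2$ is an even monomial $u^{2b}$ times a positive
unit. By (F4), $V\circ\sigma=u^b\tilde V$ locally, where $\tilde V$ is
analytic and nowhere zero. Wherever $V\ne0$ we then have
$V/\|V\|=\pm\tilde V/\|\tilde V\|$. Since $\sigma^{-1}(K)$ is compact,
the unit vectors $V/\|V\|$ arising from $K$ lie in a compact subset of
$\cH$. The projections $P_n$ converge to the identity uniformly on
compact sets, and the lemma follows.

\end{document}
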